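# The Decidability Boundary of Hierarchical Reactive Controller Synthesis with Nested Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical controller runs several layers at once. Each layer records only some events, sees them at its own resolution, and erases its memory when its context changes. The layers therefore have incomparable knowledge, which in distributed synthesis usually leads to undecidability.

We classify all finite architectures in which every event is either ignored by a layer, recorded through a fixed observation map, or resets it, and in which the sets of resetting events are nested. Synthesis of deterministic controllers from ω-regular specifications, over arbitrary finite output alphabets, is decidable if and only if no two layers form an *observation fork* or a *reset fork*. Without a fork, finite-state controllers suffice and can be computed. With a fork, synthesis is undecidable already for safety. If resets are not nested, the criterion fails for four layers.

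We then consider controllers in the style of Schmuck and Majumdar, where each layer records only on its own time scale, over a finite game graph with given finite request alphabets. A global ω-regular specification has such a controller exactly when it can be decomposed into realizable local contracts, and a decomposition can be computed. For LTL the problem is 2EXPTIME-complete, even when the number of layers is part of the input.

## I. Introduction

Reactive synthesis derives a controller from a temporal specification by solving a game against the environment. For large plants, the controller is usually a stack of layers that run at different rates [2]. Schmuck and Majumdar [1] gave a game model for such stacks. All layers play simultaneously. An upper layer advances its clock only when its abstract state changes, and sends requests to the layer below. Every layer remembers only the history of its current context.

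Their synthesis algorithm is sound, but (i) it is not complete, and (ii) it needs a specification that has already been split into local ones. Behind both limitations lies a more basic question: for which divisions of observation and memory among layers can one decide whether a controller exists? We answer this question for nested contexts by (i) modeling sampling, abstraction and forgetting in one formalism, (ii) characterizing its decidable architectures, and (iii) giving a complete decomposition procedure for the separated time scales of [1].

*a) Architectures with Time Scales and Contexts:* Consider a robot in a building. Its motion layer knows the obstacles in the current room and nothing about earlier rooms. Its room layer knows the earlier rooms and nothing about obstacles. Neither can reconstruct what the other knows.

Classical distributed synthesis is decidable when processes are ordered by their information [3]–[5], and undecidable in the presence of an information fork [6]. A related ordering gives decidability in supervisory control [7]. Later decidable classes let the order change or lapse temporarily [8], or require the processes to regain common knowledge [9] or consensus [10] repeatedly. All these results assume perfect recall, so they cannot require a layer to behave alike on every visit to a room.

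The modular strategies of Alur, La Torre and Madhusudan [11], [12] do impose this requirement, but only one module is active at a time. Our model combines forgetting with simultaneous play under partial observation.

*b) The Boundary of Decidability:* Our main result (Thm. 2) reduces decidability to two tests on pairs of layers. On the events that reset neither layer, one must see at least as much as the other. Moreover, if both record one of these events, the layer with the longer memory must recognize the events that reset only the other.

To prove decidability, we treat an entire stay in a context as one move of a game with infinitely many actions. The classical elimination of the best-informed player [4], [5], [22] bounds the memory needed in this game independently of its alphabets. The bound is thus independent of the unknown strategies of the lower layers, which lets us remove one level of contexts at a time.

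Failure of the first test is the familiar obstruction of [4]. Failure of the second is specific to forgetting, and it causes undecidability even for two layers that can only count steps. We also show that nestedness cannot be dropped (Thm. 3).

*c) Decomposition of Global Specifications:* Contracts are an established tool for layered design [13], [14]. For the controllers of [1] we identify a finite family of contracts that is complete (Thm. 4). This extends the module summaries of [11] to layers that play simultaneously with arbitrary sensors. It yields a doubly exponential algorithm for LTL with any number of layers (Thm. 5). By contrast, synthesis for ordered processes on a common clock is nonelementary in their number [3], [4].

## II. Preliminaries

We first fix the automata-theoretic tools and the controller model, and then introduce a running example.

### A. Automata and Controllers Revisited

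*a) Notation:* The empty word is $\varepsilon$. Positions start at $0$, and $w_{<t}$ is the prefix of $w$ of length $t$. The set of functions from $A$ to $B$ is $B^A$.

*b) Monitors:* A *monitor* over a possibly infinite alphabet is a Büchi automaton $\mathcal B=(Q,q_0,\Delta)$ with finite $Q$ and an edge set $\Delta(a)\subseteq Q\times\{0,1\}\times Q$ for each letter $a$. The middle component of an edge is its *flag*. The flag of a finite path is the maximum of its flags. An infinite path is *accepting* if it has infinitely many flags $1$.

An ω-regular specification is given by a monitor that accepts exactly its *violations*. We use three standard facts.

**Fact 1** ([15]). In time $2^{\mathrm{poly}(n)}$ one can build a deterministic parity automaton with $\kappa(n)=2^{O(n\log n)}$ states and $O(n)$ priorities that reads sequences of edge sets on $n$ states and accepts those with no accepting path from the initial state.

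A letter acts on a monitor only through its edge set, so Fact 1 also applies over infinite alphabets.

**Fact 2** ([16], [17]). Parity games with finitely many priorities are positionally determined on arbitrary graphs. A finite game of size $m$ with $d$ priorities can be solved in time $m^{O(d)}$.

**Fact 3** ([18]). If words $A_0,A_1$ do not commute, the morphism $0\mapsto A_0$, $1\mapsto A_1$ is injective.

*c) Hierarchical Controllers:* Following [1], a *game graph* consists of finite sets $X,Y$, an initial pair in $X\times Y$, and maps $\delta:X\times Y\to2^X$ and $\rho:X\times Y\to 2^Y$ with nonempty values. At $(x,y)$ the environment picks $x'\in\delta(x,y)$. The system's answer $y'$ is *legal* if $y'\in\rho(x',y)$.

A *layering* gives each $l\in[0,L]$ the following finite data.

- An abstraction $\alpha^l:Y\to Y^l$, where $\alpha^0$ is the identity and $\alpha^l(y)$ determines $\alpha^{l+1}(y)$. The latter is the *context* of layer $l$.
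- An arbitrary sensor $s^l:X\times Y\to X^l$.
- A nonempty request set $U^l$, with $U^0=Y$. We put $U^{L+1}=\{*\}$.

A *table* of layer $l$ is a map $X^l\times U^{l+1}\to U^l$, and $\Theta^l$ is the set of these tables. Given tables $\theta^0,\dots,\theta^L$ and an environment move $x'$, the requests and the system move are

$$u^l=\theta^l(s^l(x',y),u^{l+1})\quad(l=L,\dots,0),\qquad y'=u^0 .$$

We call $\sigma=(y,x',u^L,\dots,u^0)$ a *step*. Its *level* $\lambda(\sigma)$ is the largest $l$ with $\alpha^l(y)\ne\alpha^l(y')$, or $0$ if there is none. Its *record* in layer $l$ is

$$\mathrm{rec}^l(\sigma)=(s^l(x',y),u^{l+1},\alpha^l(y')).$$

**Definition 1.** The *local history* $\gamma^l$ is initially a special record $\iota$. After a step $\sigma$ it is unchanged if $\lambda(\sigma)<l$, extended by $\mathrm{rec}^l(\sigma)$ if $\lambda(\sigma)=l$, and replaced by $\mathrm{rec}^l(\sigma)$ if $\lambda(\sigma)>l$.

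A *hierarchical controller* $F=(F^l)_l$ uses the table $F^l(\gamma^l)$ in each step. It is *winning* for $\varphi\subseteq(X\times Y)^\omega$ if all its moves are legal and all its plays lie in $\varphi$. ◁

Thus an upper layer may revise its request at every step, but extends its history only on its own time scale.

### B. Example

We borrow the robot of [1], whose layers $0,1,2$ deal with grid cells, rooms and floors. Consider four designs.

- **A.** The controller is as in Def. 1. The room layer records only when the robot changes rooms.
- **B.** At every step the room layer logs the state of all doors on the floor, and whether the room has changed. The motion layer sees only its own room.
- **C.** As in B, but the door states are also sent to the motion layer.
- **D.** As in C, but the room layer logs only the door states.

We will see that the information structures A and C have decidable synthesis problems, whereas B and D do not.

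## III. Layered Architectures

To compare such designs, we separate the information available to the layers from the dynamics of the plant.

### A. Views and the Synthesis Problem

**Definition 2.** An *architecture* $\mathcal A$ consists of a finite nonempty set $\Sigma$ of events and finitely many layers. Layer $i$ has a reset set $R_i\subseteq\Sigma$ and an observation map $h_i:\Sigma\setminus R_i\to O_i\cup\{\varepsilon\}$, extended to words as a morphism. It *records* $\sigma\notin R_i$ if $h_i(\sigma)\neq\varepsilon$.

The *view* $\mathrm{view}_i(w)$ is the image under $h_i$ of the longest suffix of $w$ without an event of $R_i$. The architecture is *nested* if the sets $R_i$ are linearly ordered by inclusion. ◁

An instance of the *synthesis problem for* $\mathcal A$ consists of finite nonempty output sets $\Gamma_i$ and an ω-regular specification $\varphi\subseteq(\Gamma\times\Sigma)^\omega$, where $\Gamma=\prod_i\Gamma_i$. A *controller* is a family of strategies $f_i:O_i^*\to\Gamma_i$. Its *outcome* on an input $w$ has, at position $t$, the letter

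$$\big((f_i(\mathrm{view}_i(w_{<t})))_i,\;w(t)\big).$$

The controller is *winning* if its outcomes on all $w\in\Sigma^\omega$ lie in $\varphi$. It is *finite-state* if every $f_i$ is computed by a finite Moore machine.

Plants and requests fit into this model by taking steps as events. The specification then constrains only those outcomes whose steps agree with the game graph and with the outputs. A layer that should also see the event that last reset it, as in Def. 1, outputs one table for every possible first record. The monitor remembers which table applies.

### B. Forks

**Definition 3.** Let $i,j$ be distinct layers and $N_{ij}=\Sigma\setminus(R_i\cup R_j)$. Layer $i$ *refines* $j$ if

$$h_i(x)=h_i(x')\;\Rightarrow\;h_j(x)=h_j(x')\qquad\text{for all }x,x'\in N_{ij}\cup\{\varepsilon\}.$$

The pair $(i,j)$ is

1. an *observation fork* if neither layer refines the other;
2. a *reset fork* if both layers record some common event of $N_{ij}$, and $h_j(r)=h_j(\tau)$ for some $r\in R_i\setminus R_j$ and $\tau\in N_{ij}\cup\{\varepsilon\}$.

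An architecture with neither kind of pair is *fork-free*. ◁

Both conditions can be checked in polynomial time.

**Example 1.** In design A, a higher layer ignores every step that does not reset a given lower layer. Hence A is fork-free, whatever the sensors are. In B, only the room layer sees remote doors and only the motion layer sees obstacles, which is an observation fork.

Design C is fork-free. Its two lower layers nevertheless have incomparable knowledge while the robot moves within a room, and this may last forever. In D, the room layer confuses a room change with an ordinary step, which is a reset fork. ◁

## IV. Strategy Construction for Fork-Free Architectures

We solve nested fork-free architectures by repeatedly removing the events that end the longest contexts.

### A. Finite Memory over Infinite Alphabets

A *chain game* is a synthesis instance without resets in which layer $i$ refines layer $i+1$ for $1\le i<k$. Its sets of events, observations and outputs may be infinite. Its monitor still has finitely many states.

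**Lemma 1.** There is a computable function $\beta$ with the following property. If a chain game with $k$ layers and at most $n$ monitor states has a winning controller, then it has one consisting of Moore machines with at most $\beta(n,k)$ states each.

The proof is in the Appendix. We set $\beta(n,0)=1$.

### B. Removing One Level of Contexts

Let $\mathcal A$ be nested and fork-free, and let $\mathcal B=(Q,q_0,\Delta)$ be the monitor of $\varphi$. Assume that some reset set is nonempty, and that every layer with a nonempty reset set records at least one event.

Let $M$ be the smallest nonempty reset set, and put

$$N=\Sigma\setminus M,\qquad J=\{j\mid R_j=\emptyset\}.$$

Then $N\neq\emptyset$, and every event of $M$ resets all layers outside $J$. For $j\in J$ let $O_j^N=h_j(N)\setminus\{\varepsilon\}$ and $O_j^M=h_j(M)\setminus\{\varepsilon\}$.

**Lemma 2.** For $j\in J$, the sets $O_j^N$ and $O_j^M$ are disjoint. If $O_j^N\neq\emptyset$, then $j$ records every event of $M$.

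*Proof.* We may assume $O_j^N\ne\emptyset$. Take $i$ with $R_i=M$. Each of $i$ and $j$ records an event of $N=N_{ij}$, and one refines the other. An event recorded by the coarser layer is also recorded by the finer one, so they record a common event. As there is no reset fork, $h_j(M)$ is disjoint from $h_j(N\cup\{\varepsilon\})$. ∎

An *episode* is a word in $N^*M\cup N^\omega$. Every infinite input splits uniquely into infinitely many finite episodes, or into finitely many followed by an infinite one.

We will let each layer in $J$ carry only a *mode* from one episode to the next. The set of modes is

$$K=\{1,\dots,\beta(|Q|+1,|J|)\}.$$

Let $\mathcal A'$ be the restriction of $\mathcal A$ to the events in $N$. It is again nested and fork-free. Give it the output sets

$$\Gamma'_j=\big(\Gamma_j\times K^{O_j^M}\big)^K\quad(j\in J),\qquad \Gamma'_i=\Gamma_i\quad(i\notin J).\tag{1}$$

For each mode, an element of $\Gamma'_j$ specifies an output and a *next-mode map*, to be used if the episode ends now.

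**Definition 4.** Let $f'$ be a controller for $\mathcal A'$. The controller $\mathrm{lift}(f')$ for $\mathcal A$ uses $f'_i$ for $i\notin J$. A layer $j\in J$ stores a pair $(m,v)$, initially $(1,\varepsilon)$. If $f'_j(v)(m)=(a,\nu)$, it outputs $a$. On observing $o\in O_j^N$ it moves to $(m,vo)$, and on observing $o\in O_j^M$ it moves to $(\nu(o),\varepsilon)$. ◁

By Lem. 2 this is well defined, and $v$ is always the observation of the current episode so far. If $f'$ is finite-state, so is its lift.

**Proposition 1.** If $\varphi$ has a winning controller, then it has one of the form $\mathrm{lift}(f')$.

*Proof.* Fix the strategies $g=(g_i)_{i\notin J}$ of a winning controller. They need not be finite-state. We define a game for the layers in $J$ whose events are the episodes.

Layer $j$ observes a finite episode $\eta$ as the word $h_j(\eta)$, regarded as one symbol if it is nonempty. It observes an infinite episode as $\varepsilon$. The layers in $J$ are linearly preordered by refinement on all of $\Sigma$, so this is a chain game.

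An output of $j$ is a function $c_j:(O_j^N)^*\to\Gamma_j$. A tuple $c=(c_j)_{j\in J}$, together with $g$, determines the outputs of all layers along an episode $\eta$. It therefore determines a word $\xi(c,\eta)$ over $\Gamma\times\Sigma$.

The monitor $\mathcal B_g$ has states $Q\cup\{\bot\}$ and initial state $q_0$. Its edges on $(c,\eta)$ are

- $(q,b,q')$, if $\eta$ is finite and $\mathcal B$ has a path from $q$ to $q'$ with flag $b$ on $\xi(c,\eta)$;
- $(q,1,\bot)$, if $\eta$ is infinite and $\mathcal B$ accepts $\xi(c,\eta)$ from $q$;
- $(\bot,1,\bot)$.

Any controller $f$ extending $g$ induces strategies in this game by

$$\hat f_j(d_1,\dots,d_t)(v)=f_j(d_1\cdots d_t\,v).$$

An accepting path of $\mathcal B$ on an outcome of $f$ can be cut at the ends of episodes. This gives an accepting path of $\mathcal B_g$ on an outcome of $\hat f$. Conversely, take an accepting path of $\mathcal B_g$ and concatenate the witnesses of its edges, stopping after the first edge into $\bot$ if there is one. This gives an accepting path of $\mathcal B$. Hence $f$ wins if and only if $\hat f$ wins.

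In particular, the chain game has a winning controller. By Lem. 1 it is won by Moore machines with state set $K$ and initial state $1$. Let $c_j^m$ be the output of machine $j$ in state $m$, and let $\mathrm{upd}_j$ be its update function. Define $f'_i=g_i$ for $i\notin J$, and

$$f'_j(v)(m)=\big(c_j^m(v),\;o\mapsto \mathrm{upd}_j(m,vo)\big)\qquad(j\in J).$$

The strategies induced by $\mathrm{lift}(f')$ are those of these machines. So $\mathrm{lift}(f')$ is winning. ∎

It remains to turn the condition that $\mathrm{lift}(f')$ wins into specifications for $\mathcal A'$. Let $V=Q\times K^J$. For $\xi\in(\Gamma'\times N)^\omega$ and $\mathbf m\in K^J$, let $\xi[\mathbf m]\in(\Gamma\times N)^\omega$ be obtained by selecting the outputs of the modes $\mathbf m$. The word $\xi$ *produces* two kinds of edges on $V\cup\{\bot\}$.

1. It produces $((q,\mathbf m),1,\bot)$ if $\mathcal B$ accepts $\xi[\mathbf m]$ from $q$.
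2. It produces $((q,\mathbf m),b,(q',\mathbf m'))$ if there are $t\ge0$ and $r\in M$ such that:
   - $\mathcal B$ has a path from $q$ to $q'$ with flag $b$ on $\xi[\mathbf m]_{<t}\,(a,r)$, where $a$ is the output at position $t$ of $\xi[\mathbf m]$;
   - $m'_j=m_j$ if $h_j(r)=\varepsilon$, and otherwise $m'_j=\nu(h_j(r))$, where $\nu$ is the next-mode map of layer $j$ for mode $m_j$ at position $t$ of $\xi$.

For a set $S\subseteq V\times\{0,1\}\times(V\cup\{\bot\})$, define

$$\varphi_S=\{\xi\mid\text{every edge produced by }\xi\text{ lies in }S\}.\tag{2}$$

This language is effectively ω-regular: a monitor guesses an edge outside $S$ and verifies that it is produced by simulating $\mathcal B$.

Call $S$ *harmless* if no path in $S$ from $(q_0,(1,\dots,1))$ reaches $\bot$ or has infinitely many flags $1$. This is a decidable property of a finite graph.

**Proposition 2.** The controller $\mathrm{lift}(f')$ wins $\varphi$ if and only if $f'$ wins $\varphi_S$ for some harmless $S$.

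*Proof.* Let $S(f')$ be the set of edges produced by outcomes of $f'$. The behavior of $\mathrm{lift}(f')$ in an episode depends only on that episode and on the modes at its start. Moreover, every word of $N^*$ extends to one of $N^\omega$.

Hence the edges of $S(f')$ from $(q,\mathbf m)$ into $V$ describe exactly the paths of $\mathcal B$ from $q$ over one finite episode started in modes $\mathbf m$. The edge to $\bot$ is present exactly when some infinite episode has an accepting path.

Episodes can be concatenated freely. So $\mathrm{lift}(f')$ wins if and only if $S(f')$ is harmless. Finally, $f'$ wins $\varphi_S$ exactly when $S(f')\subseteq S$, and subsets of harmless sets are harmless. ∎

### C. The Synthesis Algorithm

**Algorithm 1.** The input is a nested fork-free architecture and an instance of its synthesis problem.

▶ *Normalization.* For every layer that records no event, set $R_i=\emptyset$ and $h_i\equiv\varepsilon$.

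▶ *Base case.* If all reset sets are empty, enumerate all tuples of Moore machines within the bound of Lem. 1 and model-check each. Return a winning tuple, or fail if there is none.

▶ *Recursion.* Otherwise, for every harmless $S$, run the algorithm on $\mathcal A'$ with outputs (1) and specification (2). If some call returns $f'$, return $\mathrm{lift}(f')$. If all calls fail, fail.

**Theorem 1.** For every nested fork-free architecture and every ω-regular specification, Alg. 1 terminates. It returns a finite-state winning controller if any winning controller exists, and fails otherwise.

*Proof.* Normalization changes no view. It preserves nestedness, and a layer that records nothing belongs to no fork.

We use induction on $|\Sigma|$. The base case of the algorithm is a chain game with finite alphabets, so it is correct by Lem. 1. In the recursive case $|N|<|\Sigma|$ and there are finitely many sets $S$. By Props. 1 and 2, the instance is solvable if and only if one of the smaller instances is. By Prop. 2, the lift of a finite-state solution is a finite-state solution. ∎

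The running time is nonelementary. This is unavoidable, because the reset-free case is included [3], [4].

## V. The Boundary of Decidability

We now show that every fork causes undecidability, and then examine the role of nestedness.

### A. Undecidability of Forks

Both kinds of fork allow a specification to compare an infinite word with all its shifts.

**Definition 5.** A *shift test* consists of a finite alphabet $\Lambda$, a set $\mathit{Init}\subseteq\Lambda^4$, and a regular language $\mathit{Bad}\subseteq(\Lambda\times\Lambda)^+$. A word $\pi\in\Lambda^\omega$ *passes* if $\pi_{<4}\in\mathit{Init}$ and, for all $p,t\geq 0$,

$$(\pi(p),\pi(0))\,(\pi(p+1),\pi(1))\cdots(\pi(p+t),\pi(t))\notin\mathit{Bad}.$$ ◁

The next two lemmas are proved in the Appendix.

**Lemma 3.** It is undecidable whether some word passes a given shift test.

**Lemma 4.** If two layers form a fork, they can be named $i,j$ so that one of the following holds.

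(a) There are words $u,v$ without events of $R_i$ such that $h_i(u)=h_i(v)\neq\varepsilon$ and $\mathrm{view}_j(u^p)=\varepsilon$ for all $p$. Moreover, $v$ has no event of $R_j$, and $h_j(v)\neq\varepsilon$.

(b) There are words $u_{ab}\in N_{ij}^*$ for $a,b\in\{0,1\}$ with $h_i(u_{ab})=A_a$ and $h_j(u_{ab})=B_b$, where $A_0,A_1$ do not commute and $B_0,B_1$ do not commute.

**Proposition 3.** For every fixed architecture with a fork, synthesis is undecidable for ω-regular safety specifications.

*Proof.* Given a shift test, give the layers $i,j$ of Lem. 4 the output set $\Lambda$. Give all other layers a single output.

*Case (a).* Put $\pi(n)=f_i(h_i(v)^n)$ and $\pi'(n)=f_j(h_j(v)^n)$. Every pair of sequences arises in this way. After the input $u^pv^t$, the two layers output $\pi(p+t)$ and $\pi'(t)$.

For every input prefix $u^pv^t$, the specification inspects the output pairs after $u^p,u^pv,\dots,u^pv^t$. They must not form a word of $\mathit{Bad}$. If $p=0$, their two components must also agree and, once $t\geq3$, begin with a word of $\mathit{Init}$. A controller wins exactly when $\pi=\pi'$ and $\pi$ passes.

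*Case (b).* Consider inputs made of blocks $u_{ab}$ whose first indices spell $0^m1^\omega$ and whose second indices spell $0^n1^\omega$. Let $\pi_m(t)$ be the output of $i$ after $m+t+1$ blocks, which does not depend on $n$. Let $\pi'_n(t)$ be the output of $j$ after $n+t+1$ blocks, which does not depend on $m$. By Fact 3, all these values can be chosen independently.

The specification requires the following.

- If $m\in\{n,n+1\}$, then $\pi_m=\pi'_n$.
- If $m=0$, then $\pi_0$ begins with a word of $\mathit{Init}$, and the sequence $(\pi_0(n+t),\pi'_n(t))_{t\geq0}$ has no prefix in $\mathit{Bad}$.

The compared outputs occur at most one block apart. The first condition makes all $\pi_m$ and $\pi'_n$ equal. The second then says that their common value passes.

In both cases the violations are given by a computable regular set of finite prefixes, and a winning controller exists exactly when some word passes. The claim follows from Lem. 3. ∎

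Together, Thm. 1 and Prop. 3 prove our main result.

**Theorem 2.** The ω-regular synthesis problem for a nested architecture is decidable if and only if the architecture has neither an observation fork nor a reset fork. In the decidable case, finite-state controllers suffice and can be computed. Otherwise, the problem is undecidable already for safety specifications.

### B. Comments on Nestedness

Def. 3 also makes sense when contexts overlap. The criterion then fails, because layers can pass an unbounded number to one another before they are reset.

**Theorem 3.** There is a fork-free architecture with four layers, not nested, whose synthesis problem is undecidable.

*Proof.* Let $\Sigma=\{0,1,c_0,c_1,d_0,d_1\}$. For $e\in\{0,1\}$, layer $\mathsf C_e$ is reset only by $c_e$, and layer $\mathsf D_e$ only by $d_e$. A layer records every other event under its own name, except that the $\mathsf C$-layers record $1$ as $0$. Observations are ordered and all resets are recognized, so there is no fork.

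Fix a deterministic Turing machine with a one-way infinite tape. Each output consists of a bit and a letter of a configuration. The *call* of a layer after $w$ is the least $t$ such that its bit after $w0^t$ is $1$, or $\infty$ if there is none. Its *row* after $w$ is the sequence of its letters after $w,w0,w00,\dots$.

Let $a_e(z)$ be the call of $\mathsf C_e$ after $c_e0^zd_e$. This does not depend on any input before $c_e$. With $\bar e=1-e$, consider the prefixes

$$u=c_e\,0^z\,d_e\,0^x10^{n-x-1}\,c_{\bar e}\quad(x<n),\qquad u'=u\,0^{z'}d_{\bar e}.$$

After these prefixes, the view of $\mathsf C_e$ determines $z$ and is independent of $x$. The view of $\mathsf D_e$ determines $x$ and is independent of $z$. The call of $\mathsf C_{\bar e}$ after $u'$ is $a_{\bar e}(z')$.

Put $y=a_e(z)$. By watching the bits of $\mathsf C_e$ along $u$, a finite automaton can tell whether $y<n$ and, if so, whether $y=0$, $y=x$ or $y=x+1$. The specification requires $a_e(0)=0$ and, whenever $y<n$, the following.

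1. After $u$, and also after $u'$, the calls $k$ of $\mathsf C_e$ and $k'$ of $\mathsf D_e$ satisfy $k=0$ if $y=0$, $k=k'$ if $y=x$, and $k=k'+1$ if $y=x+1$.
2. If the call of $\mathsf C_e$ after $u$ is $z'-1$, then after $u'$ the call of $\mathsf C_{\bar e}$ is one more than that of $\mathsf C_e$.
3. After $u$, the row of $\mathsf C_e$ is the initial configuration if $y=0$. It equals the row of $\mathsf D_e$ if $y=x$. If $y=x+1$, the row of $\mathsf D_e$ is a non-halting configuration and the row of $\mathsf C_e$ is its successor.

These are ω-regular conditions on the outcomes for the inputs $c_ed_e0^\omega$, $u0^\omega$ and $u'0^\omega$.

Suppose the machine runs forever. Let $\mathsf C_e$ call $z$ each time and print the configuration after $z$ steps. Let $\mathsf D_e$ do the same with $x$. This controller wins.

Conversely, take a winning controller. We show by induction on $n\ge1$ that $a_e(z)=z$ for all $z<n$ and both $e$. The case $n=1$ is part of the specification. For the induction step, fix $n$ and $z'=n$, and apply condition 1 to

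$$(z,x)=(0,0),(1,0),(1,1),\dots,(n-1,n-1).$$

It follows that $\mathsf C_e$ calls $z$ and $\mathsf D_e$ calls $x$, after both $u$ and $u'$. Condition 2 with $z=n-1$ now gives $a_{\bar e}(n)=n$, completing the induction.

Condition 3, along the same sequence of pairs, then forces the rows to be the first $n$ configurations. Since $n$ is arbitrary, the machine runs forever. ∎

## VI. Decomposition of Global Specifications

We return to the controllers of Def. 1. Their time scales do not overlap, which permits a direct decomposition into local games.

### A. Contracts and Local Games

Fix a game graph, a layering and an ω-regular $\varphi$. Take a monitor over steps that accepts when the play violates $\varphi$ or contains an illegal system move.

We form its product with the game graph. The state set $Q$ consists of an initial state $q_0$ and all pairs of a last step and a monitor state. A pair inherits the level and the records of its step. We set $\lambda(q_0)=L+1$ and $\mathrm{rec}^l(q_0)=\iota$.

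For a tuple $\theta$ of tables, the edges in $\Delta(\theta)$ perform a step generated by $\theta$ and an environment move allowed by $\delta$. They simultaneously follow a monitor edge on that step and inherit its flag. No edge enters $q_0$. A controller is winning exactly when no path from $q_0$ that follows its tables is accepting.

For $-1\le l\le L$, let

$$Q^l=\{q\in Q\mid\lambda(q)>l\},\qquad Z^l=\Theta^{l+1}\times\dots\times\Theta^L .$$

**Definition 6.** A *contract* for layer $l$ is a set of triples $(z,q,\chi)$ with $z\in Z^l$ and $q\in Q^l$. The *effect* $\chi$ is either a pair $(b,q')\in\{0,1\}\times Q^l$ or the symbol $\infty$. The contract of the plant is

$$S^{-1}=\{(\theta,q,(b,q'))\mid(q,b,q')\in\Delta(\theta)\}.$$ ◁

A contract lists what may happen in a context entered at $q$ while the higher layers hold the tables $z$. The stay may end in $q'$ with flag $b$, or it may last forever and be accepted by the monitor.

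**Definition 7.** Let $S$ be a contract for layer $l-1$, and let $z\in Z^l$ and $q\in Q^l$. A *local play* of $F^l$ from $(z,q)$ starts at $p_0=q$. At $p_k$ the layer chooses

$$\theta_k=F^l(\mathrm{rec}^l(p_0)\cdots\mathrm{rec}^l(p_k)),$$

and the environment chooses $\chi$ with $((\theta_k,z),p_k,\chi)\in S$.

- If $\chi=\infty$, the play ends with effect $\infty$.
- If $\chi=(b_{k+1},p_{k+1})$ and $\lambda(p_{k+1})>l$, it ends with effect $(\max(b_1,\dots,b_{k+1}),p_{k+1})$.
- If $\chi=(b_{k+1},p_{k+1})$ and $\lambda(p_{k+1})=l$, it continues.

An infinite play has effect $\infty$ if infinitely many $b_k$ are $1$. Other infinite plays have no effect, and neither do plays in which the environment has no available choice. Let $\Phi^l(S,F^l)$ be the set of all $(z,q,\chi)$ such that some local play from $(z,q)$ has effect $\chi$.

For a contract $S'$ of layer $l$ and a record $e$, the strategy $F^l$ wins the *local game* $G^l_e(S,S')$ if $S'$ contains every $(z,q,\chi)\in\Phi^l(S,F^l)$ with $\mathrm{rec}^l(q)=e$. ◁

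The entry record $e$ determines the context, so each local game concerns one layer in one context. It constrains $F^l$ only on histories beginning with $e$. The local games can therefore be solved independently.

### B. Soundness and Completeness

**Theorem 4.** For a finite game graph and layering, an ω-regular specification has a winning hierarchical controller if and only if there are contracts $S^0,\dots,S^L$ with $S^L=\emptyset$ such that every local game $G^l_e(S^{l-1},S^l)$ can be won. Any choice of winning strategies for these games forms a winning controller.

*Proof.* For a controller $F$, define $E^{-1}=S^{-1}$ and $E^l=\Phi^l(E^{l-1},F^l)$. By Lem. 5 in the Appendix, $F$ wins if and only if $E^L=\emptyset$.

If $F$ wins, the contracts $S^l=E^l$ are as required. Conversely, assemble $F$ from winning strategies of the local games. Since $\Phi^l$ is monotone in its first argument, induction gives

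$$E^l\subseteq\Phi^l(S^{l-1},F^l)\subseteq S^l .$$

Hence $E^L=\emptyset$. ∎

**Theorem 5.** Given an explicit finite game graph, an explicit layering with any number of layers, and an LTL formula, deciding whether a winning hierarchical controller exists is 2EXPTIME-complete. If one exists, contracts as in Thm. 4 and a finite-state controller can be computed in doubly exponential time.

*Proof.* Let $n$ be the input size. There are $2^{\mathrm{poly}(n)}$ steps and tuples of tables, and the standard translation of LTL gives a monitor of exponential size. So $Q$ and every $Z^l$ have size $2^{\mathrm{poly}(n)}$, and there are doubly exponentially many contracts.

The violations in $G^l_e(S,S')$ are recognized by a monitor that reads pairs of a table and a next record. Its states $(z,q,p,b)$ store the start of the local play, its current state and its maximal flag. It begins by guessing $(z,q,q,0)$ with $q\in Q^l$ and $\mathrm{rec}^l(q)=e$.

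The monitor follows the continuing moves of $S$ that match the table and the next record. It copies their flags if $(z,q,\infty)\notin S'$, and otherwise uses flag $0$. It may enter an accepting sink whenever the play can end with an effect forbidden by $S'$.

This monitor has $2^{\mathrm{poly}(n)}$ states. Determinize it by Fact 1, and solve the parity game in which the layer picks tables and its opponent picks records. By Fact 2, this takes doubly exponential time and yields a finite-state strategy if the local game can be won.

Start with $\mathcal S^{-1}=\{S^{-1}\}$. Let $\mathcal S^l$ contain those $S'$ for which some $S\in\mathcal S^{l-1}$ makes all games $G^l_e(S,S')$ winnable. By Thm. 4, a controller exists exactly when $\emptyset\in\mathcal S^L$. Tracing back recovers the contracts and strategies. The total time is doubly exponential.

For $L=0$ and $s^0(x,y)=x$, the problem is that of solving LTL games, which is 2EXPTIME-hard [19], [20]. ∎

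### C. Comments on Scope

Completeness here is relative to hierarchical controllers with the given sensors and request sets. A flat strategy can achieve more. For instance, suppose the robot must repeat in one room a bit that only its motion layer saw in the previous room. If no record at the doorway can carry that bit, no hierarchical controller exists.

The algorithm of [1] also notices when a request changes between two records. This takes one latched bit per layer. Such bits can be added to the sensors and stored in $Q$ without changing the proofs.

Environment assumptions enter as part of $\varphi$. We do not additionally require the controller to be admissible in the sense of [21]. Finally, the bound of Thm. 5 is doubly exponential in the whole input, including the graph. It does not establish practical scalability.

## VII. Conclusion

We have characterized the nested architectures for which ω-regular synthesis is decidable. Incomparable knowledge is harmless for decidability when it comes from nested, recognizable resets. Undecidability arises exactly when two layers have incomparable observations between resets, or when they record a common event and one can miss the other's reset.

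With separated time scales, every specification that has a hierarchical controller can be decomposed automatically into local games. A classification for non-nested resets remains open, and Thm. 3 shows that it needs a further obstruction.

## Appendix: Additional Lemmas and Proofs

*Proof of Lemma 1.* We use induction on $k$. Let $C_i$ be the output sets, $C=\prod_iC_i$, and $D_i$ the set of nonempty observations that layer $i$ can make. If $D_1=\emptyset$, all views are empty and one state suffices. Otherwise, refinement gives maps $\psi_i:D_1\to D_i\cup\{\varepsilon\}$ with $h_i=\psi_i\circ h_1$ as morphisms.

▶ *Removing ignored events.* An event ignored by layer 1 is ignored by every layer. Outputs are therefore constant during a sequence of such events. Define a monitor over $C\times D_1$ with one additional accepting sink $\bot$. On $(c,d)$ it has

- the edge $(q,b,q')$, if the old monitor has a path from $q$ to $q'$ with flag $b$ and constant output $c$ over finitely many ignored events followed by an event that layer 1 observes as $d$;
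- the edge $(q,1,\bot)$, if the old monitor has an accepting path from $q$ with constant output $c$ over ignored events only.

By cutting and concatenating paths, we see that the winning controllers are unchanged if we use this monitor, the events $D_1$ and the observation maps $\psi_i$. By Fact 1, the correct outcomes are accepted by a deterministic parity automaton. Let $P$ be its state set, of size $\kappa=\kappa(n+1)$.

▶ *One layer.* For $k=1$, consider the parity game on $P$ in which the layer picks an output and its opponent picks an event. By Fact 2 there is a positional winning strategy. So $\beta(n,1)=\kappa$ suffices.

▶ *Eliminating layer 1.* Let $k\geq2$ and let $f$ be winning. A view $v\in D_2^*$ determines the views of layers $2,\dots,k$, and hence their outputs under $f$.

Consider the parity game on $D_2^*\times P$ in which layer 1 picks $c_1$ and its opponent picks $d\in D_1$. The view becomes $v\psi_2(d)$, and the automaton reads $d$ together with all outputs. The strategy $f_1$ wins this game. By Fact 2, so does a positional strategy $s:D_2^*\times P\to C_1$.

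Now form a chain game for layers $2,\dots,k$, in which layer 2 additionally outputs a map $\mu\in C_1^P$. Its specification runs the parity automaton, using $\mu(p)$ as the output of layer 1 in state $p$. Its violations have a monitor with at most $\kappa(\kappa+1)$ states, which guesses the rejecting priority and the time after which it dominates.

This game is won by $f_2,\dots,f_k$ together with $\mu=s(v,\cdot)$. By induction, it is won by machines with at most $\beta'=\beta(\kappa(\kappa+1),k-1)$ states each.

Layer 1 can simulate all these machines and the parity automaton, and output $\mu(p)$. Layer 2 drops $\mu$ from its output. The resulting controller wins the original game, so $\beta(n,k)=\kappa\cdot(\beta')^{k-1}$ suffices. ∎

*Proof of Lemma 3.* Take a deterministic Turing machine whose tape is infinite to the left. It starts on the rightmost cell of a blank tape. A letter of $\Lambda$ is a letter of a configuration, possibly with a *mark*. The set $\mathit{Init}$ says that, of the first four positions, exactly $2$ and $3$ are marked, and that position $2$ holds the initial one-cell configuration.

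Call the two components of a word over $\Lambda\times\Lambda$ its upper and lower track. The word is a *window* if there are positions $0<s<s_1<s_2$ such that

- the first two upper marks are at $0$ and $s$;
- the first two lower marks strictly after $s$ are at $s_1$ and $s_2$;
- $s_2$ is the last position.

Let $\mathit{Bad}$ consist of the windows that violate one of the following rules.

1. The first upper mark after $s$ is at $s_2$.
2. Ignoring marks, the lower track on $[s_1,s_2)$, padded on the left with $s_1-s$ blanks, is a non-halting configuration whose successor is the upper track on $[s,s_2)$.

The two configurations are aligned, so $\mathit{Bad}$ is regular.

Let $n_0=2$, $n_1=3$ and $n_{k+1}=n_k+n_{k-1}$. Suppose $\pi$ passes. We show by induction on $k\ge1$ that its marks in $[0,n_k]$ are exactly $n_0,\dots,n_k$, and that $[n_{k-1},n_k)$ holds the configuration after $k-1$ steps. For $k=1$ this is $\mathit{Init}$.

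For the induction step, use the shift $p=n_{k-1}$. Then $s=n_k-n_{k-1}$, which is $1$ for $k=1$ and $n_{k-2}$ otherwise. In both cases $s_1=n_{k-1}$ and $s_2=n_k$. Rule 1 puts the next mark of $\pi$ at $p+s_2=n_{k+1}$. Rule 2 puts the successor configuration in $[n_k,n_{k+1})$. Thus the machine never halts.

Conversely, suppose it never halts. Mark exactly the positions $n_k$, and write the configuration after $k$ steps in $[n_k,n_{k+1})$, aligned to the right. It fits because $n_{k+1}-n_k\geq k+1$. Windows arise only at shifts that are marked positions, and the calculation above shows that they obey both rules. So this word passes. ∎

*Proof of Lemma 4.* For a reset fork, name the layers so that $r$ resets $j$ but not $i$, and $h_i(r)=h_i(\tau)$ with $\tau\in N_{ij}\cup\{\varepsilon\}$. Let $\sigma\in N_{ij}$ be recorded by both. Then $u=\sigma r$ and $v=\sigma\tau$ satisfy (a).

For an observation fork, choose $x_0,x_1,y_0,y_1\in N_{ij}\cup\{\varepsilon\}$ such that only $i$ distinguishes $x_0$ from $x_1$, and only $j$ distinguishes $y_0$ from $y_1$. Put $u_{ab}=x_ay_b$. Then

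$$A_a=h_i(x_a)h_i(y_0),\qquad B_b=h_j(x_0)h_j(y_b).$$

If neither pair commutes, (b) holds. Suppose that $A_0,A_1$ commute; the other case is symmetric.

Distinct commuting words have different lengths. So we may assume that $h_i(x_1)=\varepsilon$ and that $h_i(x_0)$ is a symbol $c$. Commutation then gives $h_i(y_0)=h_i(y_1)\in\{\varepsilon,c\}$.

- If $h_j(x_0)=h_j(x_1)\neq\varepsilon$, then $u=x_1$ and $v=x_0$ satisfy (a) with the layers exchanged.
- Otherwise, pick $b$ with $h_j(y_b)\neq\varepsilon$ and let $u=x_0$. Let $v=y_b$ if $h_i(y_b)=c$, and $v=x_0y_b$ if $h_i(y_b)=\varepsilon$. Again (a) holds. ∎

**Lemma 5.** For a hierarchical controller $F$, let $E^{-1}=S^{-1}$ and $E^l=\Phi^l(E^{l-1},F^l)$. Then $F$ is winning if and only if $E^L=\emptyset$.

*Proof.* An *$l$-segment* from $(z,q)\in Z^l\times Q^l$ is a path from $q$ in which the layers above $l$ hold the tables $z$, and each layer $m\le l$ follows $F^m$ from the history $\mathrm{rec}^m(q)$. It either ends at its first return to $Q^l$, or is infinite and never returns. A finite segment has as effect its flag and last state. An accepting infinite segment has effect $\infty$.

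We claim that $E^l$ lists exactly the effects of $l$-segments. For $l=-1$ the segments are single edges, so the claim holds.

For $l\geq0$, cut an $l$-segment at its states of level $l$. At each cut, all lower histories restart and layer $l$ appends one record. Between cuts, its table is constant. The pieces are therefore $(l-1)$-segments under the tables $(\theta_k,z)$ of Def. 7. Conversely, such pieces concatenate to an $l$-segment.

The flag of a finite concatenation is the maximum of the flags of its pieces. An infinite concatenation is accepting exactly when it has an accepting infinite last piece, or infinitely many pieces with flag $1$. These are the rules of Def. 7, so the claim follows by induction.

Finally, $Q^L=\{q_0\}$ and no edge enters $q_0$. The $L$-segments are thus the infinite paths from $q_0$ that follow $F$, and $E^L=\emptyset$ says that none is accepting. ∎
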